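\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Lap}{\mathcal L}
\newcommand{\K}{\mathcal K}

\title{\bf Three Cutoffs Identify the Effect of Moving the Cutoff:\\
Extrapolation in Regression Discontinuity Designs\\ with Partially Manipulable Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents work for their scores, the cutoff of a regression discontinuity (RD) design shapes their effort. Okamoto and Ozaki (2024) use a model of this behavior to question constant-bias extrapolation, and they propose bounds in its place. We show that the same behavior leads to point identification. If the score is a latent component that is bounded below plus independent noise of unknown law, one cutoff identifies the treatment effect throughout the treated region, under a condition on the noise that is necessary and sufficient. Our main result concerns a new cutoff to which agents re-optimize. In an effort model whose cost functions, ability distribution, noise density and outcome functions are all nonparametric, three randomly assigned cutoffs identify the effect of raising the cutoff to any level up to the top of the latent score range. Two cutoffs never identify the resulting score distribution. With normal noise and outcomes increasing in effort alone, constant bias fails on every interval. For the effect on the treated, we give a finite-sample confidence interval that does not use the noise law and has length $n^{-1/2+o(1)}$ for a broad class of light-tailed noise.
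\end{abstract}

\noindent\textbf{Keywords:} External validity, incentives, multiple cutoffs, nonparametric identification

\section{Introduction}\label{sec:intro}

A regression discontinuity (RD) design identifies the effect of a treatment for individuals whose score equals the cutoff (Hahn et al., 2001). The argument tolerates individuals who work to raise their scores, provided that luck also plays a part (Lee, 2008; McCrary, 2008).

Policymakers usually need more. They want to know whether a scholarship helps students well above the threshold, and what would happen if the threshold were raised. The two questions have the same answer when scores do not react to the rule. They differ when students choose how hard to study, because a new cutoff changes effort, and effort changes both scores and later outcomes.

Okamoto and Ozaki (2024, Appendix D) formalize this concern. Their agents choose a bounded level of effort, and the score adds an independent shock. Effort then generally depends on the cutoff. Even random assignment of cutoffs therefore does not justify the constant-bias assumption of Cattaneo et al.\ (2021), the leading basis for extrapolation with several cutoffs. Okamoto and Ozaki derive bounds under monotonicity and smoothness instead. They leave open whether constant bias can hold in their model. They also note that an extrapolated effect describes a new cutoff under an added policy-invariance assumption. This paper asks what the effort model itself identifies.

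We make three contributions. First, we show that one cutoff answers the question about students above the threshold (Theorem~\ref{thm:one}). This requires no covariates, no shape restrictions and no knowledge of the noise law. The source of identification is the floor on effort. We characterize the noise laws for which the conclusion holds. For every other law, it can fail even if the law is known.

Second, and most importantly, we determine how many cutoffs are needed to answer the question about a new threshold (Theorem~\ref{thm:three}). Suppose that ability multiplies one unknown component of the cost of effort. Then three cutoffs identify the score distribution, the treatment effect function and the mean outcome under every higher cutoff up to the top of the latent score range, with all re-optimization included. The new cutoff may exceed all three observed ones. With two cutoffs, identification of the new score distribution fails at every point of the model. We also show that, with normal noise and some agents at the effort floor, constant bias holds only if the distribution of effort does not respond to the cutoff (Proposition~\ref{prop:cb}).

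Third, we turn the first result into a confidence interval for the average effect on the treated (Theorem~\ref{thm:ci}). It is defined by linear programs and is valid in finite samples for every noise law. For many light-tailed laws, smooth or not, it shrinks at nearly the parametric rate.

After a review of the literature, Section~\ref{sec:one} treats one cutoff and Section~\ref{sec:three} treats several. Section~\ref{sec:inf} covers inference, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\subsection*{Related Literature}

Existing approaches to RD extrapolation use covariates (Angrist and Rokkanen, 2015), derivatives at the cutoff (Dong and Lewbel, 2015), a combination of the two (Hsu et al., 2026), or variation in cutoffs (Bertanha, 2020; Cattaneo et al., 2021; Okamoto and Ozaki, 2024). Their identification results hold behavior fixed.

Most closely related are two papers in which scores respond to the rule. Imai et al.\ (2026) randomize between two thresholds. Under rank invariance of realized scores, they separate the treatment and incentive effects of those two policies. Liao (2025) reaches unobserved cutoffs by using two periods, a control group, parallel trends, and the assumption that the score distortion shifts in parallel with the cutoff. We derive the response to a new cutoff from optimization, allow luck to reshuffle ranks, and use only cross sections. The decision problem is that of Okamoto and Ozaki (2024), who build on Fudenberg and Levine (2022). These papers have advantages over ours: Imai et al.\ and Liao need no model of effort costs, and both supply empirical applications.

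Eckles et al.\ (2020) and Rokkanen (2015) also exploit noise in the running variable. The former take the noise law as known, and the latter uses additional test scores. Theorem~\ref{thm:one} needs neither. Our problem differs from that of Davezies and Le Barbanchon (2017), in which treatment depends on the unobserved true score.

Several tools come from elsewhere. Identity \eqref{eq:exchange} is a form of the cross-relation used in blind channel identification (Xu et al., 1995), which is also the origin of the common-zero condition in Assumption~\ref{as:noise}. Our half-line uniqueness condition is akin to cyclicity for the backward shift (Douglas et al., 1970), and Proposition~\ref{prop:complete}(i) is a Titchmarsh-type statement (cf.\ Ostrovskii, 1985). Schennach and Hu (2013) use an outcome to learn an error distribution. Iterating between the quantiles of two regimes is due to Guerre et al.\ (2009), Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015, 2020), the last in a model of incentive contracts. That argument gives Theorem~\ref{thm:three}(iii), but it does not suffice for our general model. There we use a rigidity lemma for three regimes. Its first step is a maximum principle of the kind that Paneah (2004) applies to functional equations.

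\section{Identification Analysis with a Single Cutoff}\label{sec:one}

Let $X$ be the running variable, $\ell$ the cutoff, $D=\mathbf 1\{X\ge\ell\}$ the treatment, and $Y(0),Y(1)$ integrable potential outcomes. We observe $X$ and $Y=Y(D)$. The target is
\[
\tau(x):=\E[Y(1)-Y(0)\mid X=x],\qquad x\ge \ell .
\]

\begin{assumption}[Partial Manipulation]\label{as:pm}
$X=A+\eta$, where $A\ge0$ and $\eta$ is independent of $(A,Y(0))$.
\end{assumption}

The latent score $A$ is what ability and effort produce, and $\eta$ is luck. The location of $\eta$ is free, so $A\ge0$ says only that $A$ has some lower bound. The laws of $A$ and $\eta$ are unknown, and the dependence between $A$ and $Y(0)$ is unrestricted, as is $Y(1)$. The assumption holds within each cutoff group of the model of Okamoto and Ozaki (2024, Appendix D), whatever the costs and beliefs. Without the floor it would have no content, since we could take $A=X$ and $\eta=0$.

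We call a joint law of $(A,\eta,Y(0),Y(1))$ a \emph{structure}. A law and its distribution function share one symbol. For a finite signed measure $\sigma$, we write $\|\sigma\|$ for its total variation and $\Lap\sigma(z):=\int e^{-za}\sigma(da)$. Convolution is denoted by $*$.

\subsection{An Identity That Eliminates the Noise}

Let $P$, $G$ and $F$ be the laws of $X$, $A$ and $\eta$. For a bounded function $\varphi$, put
\[
Q(dx):=\E[\varphi(Y(0));X\in dx],\qquad H(da):=\E[\varphi(Y(0));A\in da].
\]
Independence gives $P=G*F$ and $Q=H*F$. Hence
\begin{equation}\label{eq:exchange}
G*Q=H*P .
\end{equation}
The noise law has dropped out. Moreover, $G$ is carried by $[0,\infty)$, so the restriction of \eqref{eq:exchange} to $(-\infty,\ell)$ involves $Q$ only where it is observed. The idea is to fit $(G,H)$ below the cutoff and then solve for $Q$ above it, where $P$ is still observed. The pair $(G,H)$ need not be unique, but under the following condition every solution gives the same $Q$.

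Call $F$ \emph{left-complete} if $\sigma=0$ is the only finite signed measure on $[0,\infty)$ such that $\sigma*F$ vanishes on some half-line $(-\infty,t)$.

\begin{theorem}\label{thm:one}
Fix a noise law $F$ and a cutoff $\ell$.
\begin{description}
\item[(i)] Suppose that $F$ is left-complete and that the true structure satisfies Assumption~\ref{as:pm} with noise law $F$. Every observationally equivalent structure that satisfies Assumption~\ref{as:pm}, with any noise law, has the same law of $(X,Y(0))$. In particular, $\tau(x)$ is point identified for $P$-almost every $x\ge\ell$.
\item[(ii)] If $F$ is not left-complete, there are two observationally equivalent structures that satisfy Assumption~\ref{as:pm} with noise law $F$ and binary outcomes, and whose functions $\tau$ differ with positive probability.
\end{description}
\end{theorem}

The condition is a property of the observed score distribution, and it holds for the usual unbounded noise laws.

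\begin{prop}\label{prop:complete}
The law $F$ is left-complete in each of the following cases.
\begin{description}
\item[(i)] $\eta$ is unbounded below and $\E e^{-s\eta}<\infty$ for all $s>0$.
\item[(ii)] $\eta$ has a density that extends to a bounded analytic function on a strip around $\R$.
\end{description}
Moreover, under Assumption~\ref{as:pm}, $F$ is left-complete if and only if $P$ is.
\end{prop}

Case (i) includes normal noise. It also includes discrete laws and discontinuous densities, so the result does not rest on analytic continuation of a regression function. Case (ii) includes logistic and Student noise. The Laplace density $e^{-|z|}/2$ is not left-complete, as $\sigma=\delta_0-e\,\delta_1$ shows. (Throughout, $\delta_a$ is the point mass at $a$.)

\begin{remark}[Fuzzy Designs]
Let $D(0)\le D(1)$ denote take-up without and with eligibility, and let $\eta$ be independent of $(A,D(0),Y(D(0)))$. Apply Theorem~\ref{thm:one}(i) to $D(0)$ and to $Y(D(0))$. For almost every $x\ge\ell$ at which there are compliers, their average effect
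\[
\frac{\E[Y\mid X=x]-\E[Y(D(0))\mid X=x]}{\E[D\mid X=x]-\E[D(0)\mid X=x]}
\]
is then identified. Noncompliance may be two-sided.
\end{remark}

\subsection{Bounded Scores}

A law that is bounded below is never left-complete. Identification nevertheless survives if the untreated range is long enough.

\begin{prop}\label{prop:window}
Suppose that Assumption~\ref{as:pm} holds with $A\le L$ for a known $L$, and that the support of $X$ has a finite minimum $\underline x$. If $\ell-\underline x>2L$, the law of $(X,Y(0))$ is point identified. This can fail if $\ell-\underline x=2L$.
\end{prop}

\section{Identification of Counterfactual Cutoffs}\label{sec:three}

Theorem~\ref{thm:one} describes the treated population under the existing rule. To evaluate a different rule, we must also learn how $A$ responds to it. This is where variation in cutoffs is needed.

\subsection{Economic Setup}

Groups $j=1,\dots,J$, with $J\ge2$, face cutoffs $c_1<\dots<c_J$. Group 1 is the target. An agent with ability $\theta$ who faces cutoff $c$ chooses the latent score $A$ that solves
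\begin{equation}\label{eq:problem}
\max_{a\in[0,L]}\ \theta b(a)-k(a)+\Prob[a+\eta\ge c].
\end{equation}
She then scores $X=A+\eta$, where $\eta$ is independent of $\theta$. The perceived value of treatment is normalized to one.

After a change of variables, this is the problem of Okamoto and Ozaki (2024, Appendix D) with homogeneous beliefs and effort cost $K(e,\epsilon)=K_0(e)-\theta(\epsilon)K_1(e)$. The three functions on the right are unknown. The multiplicative cost $K_1(e)/\epsilon$ is one special case, and an additive shift in marginal cost is another. All returns to effort other than treatment are absorbed in $k$.

Let $\Gamma$ be the law of $\theta$ and $f$ the density of $\eta$. The ability at which $a$ satisfies the first-order condition is
\begin{equation}\label{eq:index}
\theta_c(a):=\frac{k'(a)-f(c-a)}{b'(a)} .
\end{equation}
We abbreviate a subscript $c_j$ to $j$.

\begin{assumption}[Effort]\label{as:effort}
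The primitives $(L,b,k,\Gamma,f)$ are unknown and common to all groups.
\begin{description}
\item[(i)] $b,k\in C^2[0,L]$ and $b'>0$.
\item[(ii)] $f$ is positive, $C^1$ and strictly log-concave, and $\E e^{s\eta}<\infty$ for all $s\in\R$. Its mode $z_0$ satisfies $z_0<c_1$ and $c_J\le z_0+L$.
\item[(iii)] $\theta_c'>0$ on $[0,L]$ for every $c\in\K:=[c_1,z_0+L]$.
\item[(iv)] $\Gamma$ has a density and is strictly increasing on a neighborhood of $\Theta:=[\theta_1(0),\theta_1(L)]$.
\end{description}
\end{assumption}

Common primitives correspond to random assignment of cutoffs. Part (ii) places the cutoffs between the modal scores at minimal and maximal effort. Part (iii) is the second-order condition. Part (iv) implies that some agents choose each corner. All four parts hold, for example, if $\theta$ and $\eta$ are standard normal, $b(a)=a$, $k(a)=a^2/2$, and the cutoffs lie in $(0,L]$.

The derivative of the objective in \eqref{eq:problem} is $b'(a)\{\theta-\theta_c(a)\}$. The optimal choice $a_c(\theta)$ is therefore $\theta_c^{-1}(\theta)$ on the range of $\theta_c$, zero below it, and $L$ above it. Its law $G_c$ satisfies
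\begin{equation}\label{eq:G}
G_c(a)=\Gamma(\theta_c(a)),\qquad 0\le a<L .
\end{equation}

\begin{assumption}[Outcomes]\label{as:out}
In group $j$, whichever cutoff is applied,
\[
\E[Y(d)\mid\theta,\eta]=m_d(A)+w_d(\theta)+\gamma_{d,j},\qquad d=0,1,
\]
for unknown constants $\gamma_{d,j}$ and unknown continuous functions $m_d$ and $w_d$.
\end{assumption}

Outcomes may thus depend on ability directly as well as through effort, and so may treatment effects. The last assumption offers two ways to separate luck from effort.

\begin{assumption}[Separation of Noise]\label{as:noise}
At least one of the following holds.
\begin{description}
\item[(i)] $\Lap G_1,\dots,\Lap G_J$ have no common complex zero, and the ratios $G_j(\{0\})/G_j(\{L\})$ are not all equal.
\item[(ii)] In group 1, $Y(0)=m_0(A)+w_0(\theta)+\gamma_{0,1}+\zeta$, where $\zeta$ is independent of $(\theta,\eta)$, $m_0$ is strictly increasing, and $w_0$ is bounded and nondecreasing.
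\end{description}
\end{assumption}

Condition (i) restricts only scores, so it allows binary outcomes. It excludes only coincidences, in the sense of Remark~\ref{rem:generic} below. Condition (ii) has no exceptional cases. With $w_0=0$, it is the outcome equation of Okamoto and Ozaki with outcomes that rise in effort. The law of $\zeta$ is unknown.

\subsection{Three Cutoffs Are Necessary and Sufficient}

Suppose that cutoff $c$ is announced to group 1 and that agents re-optimize. Let $P_c$ be the resulting law of $X$ and $\mu_d(x;c)$ the resulting mean of $Y(d)$ given $X=x$. The mean outcome is
\[
W(c):=\int_{x<c}\mu_0(x;c)\,P_c(dx)+\int_{x\ge c}\mu_1(x;c)\,P_c(dx).
\]
The total effect of the reform is $W(c)-W(c_1)$. A structure now consists of the primitives together with the laws of the outcomes. The following is our main result.

\begin{theorem}\label{thm:three}
Maintain Assumptions~\ref{as:effort}--\ref{as:noise}.
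\begin{description}
\item[(i)] If $J\ge3$, then $f$ and $L$ are point identified. So are $P_c$, $\mu_0(\cdot\,;c)$, $\mu_1(\cdot\,;c)$ and $W(c)$, for every $c\in\K$.
\item[(ii)] If $J=2$, every structure is observationally equivalent to another one with the same $f$ and $L$ but a different $P_c$ at every $c\in\K\setminus\{c_1,c_2\}$. For each such $c$, $W(c)$ also differs for suitable outcome functions.
\item[(iii)] If $b$ is maintained to be linear, the conclusion of (i) holds with $J=2$.
\end{description}
\end{theorem}

The count has a geometric explanation. Once the noise is removed, the data reveal the choice made at each ability rank under each observed cutoff. What remains unknown is the scale on which ability enters the payoff. Two candidate scales differ by an increasing function $R$. By \eqref{eq:index}, on either scale the ability that chooses $a$ is affine in the marginal incentive $f(c-a)$. So for each $a$, the points
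\[
\big(\theta_j(a),\,R(\theta_j(a))\big),\qquad j=1,\dots,J,
\]
must be collinear. Two points always are. Three points give one restriction for each $a$, and Lemma~\ref{lem:chord} shows that these restrictions force $R$ to be affine. The proof uses a special feature of threshold incentives. A cutoff motivates most strongly the agents who are close to it, so any two incentive schedules cross exactly once.

\begin{remark}[Genericity]\label{rem:generic}
Start from any primitives that satisfy Assumption~\ref{as:effort}, and take $h>0$ with $\theta_1(h)<\theta_2(0)$. Move ability mass $s$ proportionally from below $\Theta$ to $\theta_1([0,h])$, spread so that its choices under $c_1$ are uniform. This leaves $G_2$ unchanged, lowers $G_1(\{0\})$ by $s$, and adds $s\{(1-e^{-hz})/(hz)-1\}$ to $\Lap G_1(z)$. For all but countably many $h$, the expression in braces is nonzero at every zero of $\Lap G_2$. For such $h$, Assumption~\ref{as:noise}(i) holds for all but countably many small $s$.
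\end{remark}

\begin{remark}[Unrestricted Costs]
Some restriction on how ability enters is unavoidable. Suppose that $\theta b(a)-k(a)$ may be replaced by any $U(a,\theta)$ with $U_{a\theta}>0$. Given finitely many cutoffs and a new one $c$, add to $U_a$ a small smooth bump that is centered on the graph of $\theta_c$ and misses the graphs of $\theta_1,\dots,\theta_J$. Observed choices stay the same, while $G_c$ changes.
\end{remark}

\subsection{Constant Bias Revisited}

Let $B(x)$ be the mean of $Y(0)$ given $X=x$ in group 2 minus that in group 1, each under its own cutoff. The formula of Cattaneo et al.\ (2021) is correct at $\bar x\in(c_1,c_2)$ exactly when $B(\bar x)=B(c_1)$. Okamoto and Ozaki observe that a response in effort need not by itself exclude this. With normal noise and agents at the floor, it does so at all but finitely many points.

\begin{prop}\label{prop:cb}
In groups $j=1,2$, let $X=A+\eta$, where $A\in[0,L]$ has a law $G_j$ with an atom at zero, and $\eta$ is independent of $A$ with a common normal law. Let $\E[Y(0)\mid A,\eta]=m_0(A)+\gamma_{0,j}$ with $m_0$ strictly increasing. If $G_1=G_2$, then $B$ is constant. Otherwise $B$ takes each value only finitely often on any bounded interval.
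\end{prop}

Under Assumption~\ref{as:effort} we always have $G_1\ne G_2$, by Lemma~\ref{lem:geo}. The response that invalidates constant bias is thus the same variation that Theorem~\ref{thm:three} uses.

\section{Implementation}\label{sec:inf}

We return to one cutoff and consider $\tau_{\mathtt{ATT}}:=\E[Y(1)-Y(0)\mid D=1]$. Suppose that outcomes lie in $[0,1]$, that $\Prob[D=1]>0$, and that $A\le L$ for a known bound $L$. The bound need not be tight and can serve as a sensitivity parameter. Take $\varphi(y)=y$, so that $H(\R)=\E Y(0)=\E[Y-\tau_{\mathtt{ATT}}D]$.

From an i.i.d.\ sample, form $\widehat P:=n^{-1}\sum_i\delta_{X_i}$, $\widehat Q:=n^{-1}\sum_iY_i\delta_{X_i}$, and the means $\bar Y$ and $\bar D$. Let
\[
\|\nu\|_\ell:=\sup_{x<\ell}|\nu((-\infty,x])|,\qquad \kappa_n:=2\sqrt{\log(5/\alpha)/n}.
\]
Define $\mathrm{CI}_n$ as the set of $t\in[-1,1]$ for which there are a probability measure $\widetilde G$ on $[0,L]$ and a measure $0\le\widetilde H\le\widetilde G$ such that
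\begin{equation}\label{eq:lp}
\|\widetilde G*\widehat Q-\widetilde H*\widehat P\|_\ell\le\kappa_n,
\qquad
|\bar Y-t\bar D-\widetilde H(\R)|\le\kappa_n .
\end{equation}
These are linear inequalities in $(t,\widetilde G,\widetilde H)$. Hence $\mathrm{CI}_n$ is an interval whose endpoints are the values of two linear programs over measures.

\begin{theorem}\label{thm:ci}
Suppose that Assumption~\ref{as:pm} and the conditions above hold.
\begin{description}
\item[(i)] For every $n$ and every noise law, $\Prob[\tau_{\mathtt{ATT}}\in\mathrm{CI}_n]\ge1-\alpha$.
\item[(ii)] Suppose that $\eta$ is unbounded below, that $\Lambda(s):=\log\E e^{-s\eta}$ is finite for all $s>0$, and that $\limsup_{s\to\infty}\Lambda(2s)/\Lambda(s)<\infty$. Then, for every $\rho>0$, with probability tending to one all points of $\mathrm{CI}_n$ lie within $n^{-1/2+\rho}$ of $\tau_{\mathtt{ATT}}$.
\end{description}
\end{theorem}

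The condition in (ii) holds whenever $-\log F(-t)\asymp t^q$ as $t\to\infty$ for some $q>1$. No smoothness is needed. The exponent $1/2$ cannot be improved in general, because even $\E[Y\mid D=1]$ cannot be estimated faster.

The rate is asymptotic, for fixed $F$ and $L$. If the noise is small relative to $L$, the interval can be wide at realistic sample sizes. Shape-based bounds such as those of Okamoto and Ozaki are then a useful complement.

\section{Conclusion}\label{sec:concl}

Partial manipulation of the running variable has identifying content. A floor on effort and independent luck determine treatment effects above the cutoff, even if the law of luck is unknown. In the effort model studied here, three cutoffs also determine how agents respond to a new threshold, and two do not. An experiment meant to guide the choice of a threshold should therefore have at least three arms. Theorem~\ref{thm:three} is an identification result only, and rates for estimating $W(c)$ remain open.

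\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D. and Rokkanen, M. (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. \emph{J. Amer. Statist. Assoc.}, 110.

Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{J. Econometrics}, 218.

Cattaneo, M. D., Keele, L., Titiunik, R. and Vazquez-Bare, G. (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. \emph{J. Amer. Statist. Assoc.}, 116.

Davezies, L. and Le Barbanchon, T. (2017). Regression discontinuity design with continuous measurement error in the running variable. \emph{J. Econometrics}, 200.

D'Haultf\oe uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83.

D'Haultf\oe uille, X. and F\'evrier, P. (2020). The provision of wage incentives: A structural estimation using contracts variation. \emph{Quantitative Economics}, 11.

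Dong, Y. and Lewbel, A. (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. \emph{Rev. Econ. Stat.}, 97.

Douglas, R. G., Shapiro, H. S. and Shields, A. L. (1970). Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Ann. Inst. Fourier}, 20.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Fudenberg, D. and Levine, D. K. (2022). Learning in games and the interpretation of natural experiments. \emph{AEJ: Microeconomics}, 14.

Guerre, E., Perrigne, I. and Vuong, Q. (2009). Nonparametric identification of risk aversion in first-price auctions under exclusion restrictions. \emph{Econometrica}, 77.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69.

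Hsu, Y.-C., Lee, Y.-Y., Shen, S. and Ura, T. (2026). Generalized regression discontinuity extrapolation. arXiv:2612.25877.

Imai, S., Nishida, K. and Okamoto, Y. (2026). Evaluating threshold policies in randomized threshold designs: A cautionary tale for regression discontinuity designs. arXiv:2610.02938.

Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{J. Econometrics}, 142.

Liao, M. (2025). Treatment effects in the regression discontinuity model with counterfactual cutoff and distorted running variables. arXiv:2511.22886.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. \emph{J. Econometrics}, 142.

Okamoto, Y. and Ozaki, Y. (2024). Bounds on extrapolated treatment effects in regression discontinuity designs. arXiv:2412.04265, revised version.

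Ostrovskii, I. V. (1985). Generalization of the Titchmarsh convolution theorem and complex-valued measures uniquely determined by their restriction to a half-line. \emph{Lecture Notes in Math.}, 1155.

Paneah, B. (2004). On the overdeterminedness of some functional equations. \emph{Discrete Contin. Dyn. Syst.}, 10.

Rokkanen, M. (2015). Exam schools, ability, and the effects of affirmative action: Latent factor extrapolation in the regression discontinuity design. Working paper.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.}, 108.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.}, 43.
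\par}

\appendix
\section{Supplement to the Main Results}

\subsection{Auxiliary Results}

\begin{lemma}[Cancellation]\label{lem:cancel}
If $F$ is a probability law and $\sigma$ is a finite signed measure on $[0,\infty)$ with $\sigma*F=0$, then $\sigma=0$.
\end{lemma}

\begin{proof}
The characteristic function of $F$ is nonzero near the origin, so $\Lap\sigma$ vanishes on a segment of the imaginary axis. It is analytic in the open right half-plane and continuous on its closure. By Schwarz reflection and the identity theorem, $\Lap\sigma\equiv0$.
\end{proof}

\begin{lemma}[Crossing Incentives]\label{lem:geo}
Let Assumption~\ref{as:effort} hold.
\begin{description}
\item[(a)] $\theta_c([0,L])\subseteq\Theta$ for all $c\in\K$.
\item[(b)] For $c<c'$ in $\K$, there is $a_{cc'}\in(0,L)$ such that $\theta_{c'}-\theta_c$ is positive on $[0,a_{cc'})$ and negative on $(a_{cc'},L]$.
\item[(c)] For $c\in\K$ with $c>c_1$, the map $T_c:=\theta_c\circ\theta_1^{-1}:\Theta\to\Theta$ has a unique fixed point $p_c$, which is interior. For $t\ne p_c$, the point $T_ct$ lies strictly between $t$ and $p_c$, and $T_c^nt\to p_c$. If $c<c'$, then $p_c<p_{c'}$.
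\end{description}
\end{lemma}

\begin{proof}
For $c\in\K$ we have $z_0<c_1\le c$ and $c_1-L\le c-L\le z_0$. Unimodality gives $f(c)\le f(c_1)$ and $f(c-L)\ge f(c_1-L)$. Thus $\theta_c(0)\ge\theta_1(0)$ and $\theta_c(L)\le\theta_1(L)$, which proves (a).

By strict log-concavity, $f(c'-a)/f(c-a)$ is strictly increasing in $a$. It is below one at $a=c-z_0>0$ and above one at $a=c'-z_0\le L$. This proves (b).

The map $T_c$ is continuous and strictly increasing. By (b), $T_ct-t$ changes sign once, from positive to negative, at $p_c=\theta_1(a_{c_1c})$. The iterates are therefore monotone and converge to $p_c$. Finally, let $c_1<c<c'$. At $a=a_{c_1c'}$ we have $f(c_1-a)=f(c'-a)$, so strict log-concavity gives $f(c-a)>f(c_1-a)$. Hence $a_{c_1c}<a_{c_1c'}$.
\end{proof}

\begin{lemma}[Three-Point Rigidity]\label{lem:chord}
Let Assumption~\ref{as:effort} hold, and take $c_1<c<c'$ in $\K$. Write $T=T_c$ and $S=T_{c'}$. Let $R:\Theta\to\R$ be continuous. Suppose that for every $t\in\Theta$, the points of the graph of $R$ above $t$, $Tt$ and $St$ are collinear. Then $R$ is affine.
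\end{lemma}

\begin{proof}
Let $p<q$ be the fixed points of $T$ and $S$. After subtracting an affine function, we may assume $R(p)=R(q)=0$.

\emph{Step 1: $R=0$ on $[p,q]$.} For $t\in(p,q)$ we have $p<Tt<t<St<q$. So $R(t)$ is a convex combination of $R(Tt)$ and $R(St)$ with positive weights. Suppose that the maximum of $R$ on $[p,q]$ is positive, and let $t$ be the largest maximizer. Then $t\in(p,q)$, $R(Tt)\le R(t)$ and $R(St)<R(t)$, a contradiction. The same argument applies to $-R$.

\emph{Step 2: $R=0$ near $p$ and $q$.} Since $Tq\in(p,q)$, there is $h>0$ such that $Tt\in(p,q-h)$ for all $t\in[q,q+h]\subseteq\Theta$. For such $t$ we have $R(Tt)=0$ and $q\le St\le t$. Collinearity gives
\[
|R(t)|=\Big(1+\frac{t-St}{St-Tt}\Big)|R(St)|\le e^{(t-St)/h}\,|R(St)| .
\]
We iterate this bound. The exponents telescope, so
\[
|R(t)|\le e^{(t-q)/h}|R(S^nt)|\to e^{(t-q)/h}|R(q)|=0 .
\]
Exchanging the roles of $T$ and $S$ shows that $R=0$ just to the left of $p$.

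\emph{Step 3: $R=0$ on $\Theta$.} Let $[p',q']$ be the largest interval containing $[p,q]$ on which $R$ vanishes. By Step 2, $p'<p$ and $q'>q$. Suppose that $q'<\max\Theta$. Both $Tq'$ and $Sq'$ lie in $(p,q')$, and so do $Tt$ and $St$ for $t$ slightly above $q'$. By Lemma~\ref{lem:geo}(b), $Tt\ne St$ except at one value of $t$. Collinearity gives $R(t)=0$ for all other $t$ slightly above $q'$, and continuity covers the exception. This contradicts the maximality of $q'$. The left endpoint is treated in the same way.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $F$ satisfy the conditions of Theorem~\ref{thm:ci}(ii), and fix $\rho\in(0,1/2)$. For all sufficiently small $\varepsilon$, every signed measure $\sigma$ on $[0,2L]$ with $\|\sigma\|\le1$ and $\|\sigma*F\|_\ell\le\varepsilon$ satisfies $|\sigma(\R)|\le\varepsilon^{1-2\rho}$.
\end{lemma}

\begin{proof}
Since $\eta$ is unbounded below, $\Lambda(s)/s\to\infty$. A translation of $\eta$ therefore preserves the conditions on $\Lambda$, and we may take $\ell=0$. Put $\lambda:=\log(1/\varepsilon)$ and $\xi:=\varepsilon^{1-2\rho}$. The function $\Lambda$ is eventually increasing, so for small $\varepsilon$ we can define $r$ by $\Lambda(2r/\rho)=\lambda$. Then $r\to\infty$ and $r=o(\lambda)$. The doubling condition gives a constant $\beta>0$ such that $\Lambda(r/2)\ge2\beta\lambda$ for small $\varepsilon$.

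\emph{Step 1: a decomposition.} Let $F_-$ be the restriction of $F$ to $(-\infty,0)$. Write $\sigma*F_-=\nu+\omega$, with $\nu$ on $(-\infty,0)$ and $\omega$ on $[0,2L]$. Then $\|\omega\|\le1$, and $\nu$ is the restriction of $\sigma*F$ to $(-\infty,0)$. All four transforms below are entire, and
\begin{equation}\label{eq:split}
\Lap\sigma\cdot\Lap F_-=\Lap\nu+\Lap\omega .
\end{equation}
On the imaginary axis, $|\Lap F_-|\le1$. On $[r/2,r]$, we have $\Lap F_-\ge e^{\Lambda(r/2)}-1\ge e^{\beta\lambda}$.

For $x<0$, let $N(x):=\nu((-\infty,x])$. Then $|N(x)|\le\min\{\varepsilon,F(x)\}$, and Chernoff's inequality gives $F(x)\le e^{2rx/\rho}/\varepsilon$. Hence $|N(x)|\le\varepsilon^{1-\rho}F(x)^\rho\le\xi e^{2rx}$. For $|z|\le r$, it follows that
\begin{equation}\label{eq:nu}
|\Lap\nu(z)|=\Big|N(0-)+z\int_{-\infty}^0e^{-zx}N(x)\,dx\Big|\le2\xi .
\end{equation}

\emph{Step 2: from a segment to the disk.} Let $d$ be the least nonnegative integer such that $\sum_{j>d}(2Lr)^j/j!\le\varepsilon$. Since $r=o(\lambda)$, the bound $j!\ge(j/e)^j$ gives $d=o(\lambda)$. Let $U$ be $\Lap\sigma$ or $\Lap\omega$. On $|z|\le r$, it is within $\varepsilon$ of its Taylor polynomial of degree $d$. By Bernstein's growth inequality, a polynomial of degree $d$ that is bounded by one on $[-1,1]$ is bounded by $(2|w|+1)^d$ at any complex $w$. For $I=[-ir,ir]$ and for $I=[r/2,r]$, this gives
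\begin{equation}\label{eq:bern}
\max_{|z|\le r}|U(z)|\le15^d\big(\max_I|U|+2\varepsilon\big).
\end{equation}

\emph{Step 3: a self-bounding inequality.} Let $M:=\max_{|z|\le r}|\Lap\sigma(z)|$. By \eqref{eq:split} and \eqref{eq:nu}, $|\Lap\omega|\le M+2\xi$ on $[-ir,ir]$. By \eqref{eq:bern}, $|\Lap\omega|\le15^d(M+4\xi)$ on the disk. Using \eqref{eq:split} on $[r/2,r]$, we get $|\Lap\sigma|\le e^{-\beta\lambda}15^d(M+6\xi)$ there. A second use of \eqref{eq:bern} yields
\[
M\le15^{2d}e^{-\beta\lambda}(M+6\xi)+2\cdot15^d\varepsilon .
\]
Since $d=o(\lambda)$, we have $15^{2d}e^{-\beta\lambda}\to0$ and $15^d\varepsilon=o(\xi)$. Thus $|\sigma(\R)|\le M\le\xi$ for small $\varepsilon$, uniformly in $\sigma$.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Part (i).} Mark the objects of an equivalent structure with tildes. Then $\widetilde P=P$, and $Q-\widetilde Q$ is carried by $[\ell,\infty)$. Put $\sigma:=\widetilde G*H-\widetilde H*G$, a finite signed measure on $[0,\infty)$. Identity \eqref{eq:exchange} for the second structure gives
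\begin{equation}\label{eq:key}
\widetilde G*(Q-\widetilde Q)=\widetilde G*Q-\widetilde H*P=\sigma*F .
\end{equation}
The left side vanishes on $(-\infty,\ell)$, so left-completeness gives $\sigma=0$. Therefore $\Lap\widetilde G(s)\,\Lap(Q-\widetilde Q)(s)=0$ for all $s>0$. Since $\Lap\widetilde G(s)>0$, uniqueness of Laplace transforms gives $Q=\widetilde Q$. Letting $\varphi$ range over indicators identifies the law of $(X,Y(0))$. On $\{X\ge\ell\}$, the outcome $Y(1)$ is observed.

\emph{Part (ii).} Take $\sigma\ne0$ on $[0,\infty)$ such that $\sigma*F$ vanishes on a left half-line. Translate $\sigma$ to the right and rescale it, so that the half-line contains $(-\infty,\ell)$ and $\|\sigma\|=1$. Let $A$ have law $|\sigma|$, let $E$ be a positive set in a Hahn decomposition of $\sigma$, and let $Y(1)=0$. Set $Y(0)=\mathbf 1\{A\in E\}$ in one structure and $Y(0)=\mathbf 1\{A\notin E\}$ in the other. With $\varphi(y)=y$, their measures $Q$ differ by $\sigma*F$. This difference vanishes below $\ell$, so the structures are observationally equivalent. By Lemma~\ref{lem:cancel} it is not zero, so their functions $\tau$ differ.
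\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Part (i).} Take two observationally equivalent structures that satisfy the assumptions, and mark the second with tildes.

\emph{Step 1: the noise laws agree.} Suppose first that one structure satisfies Assumption~\ref{as:noise}(i). We label it as the first. The transforms of the noise and latent score laws are entire, and $G_j*F=\widetilde G_j*\widetilde F$. So the meromorphic function $u:=\Lap F/\Lap\widetilde F$ satisfies
\[
\Lap\widetilde G_j=u\cdot\Lap G_j\qquad\text{for all }j .
\]
A pole of $u$ would be a common zero of the $\Lap G_j$. Hence $u$ is entire.

By \eqref{eq:G}, we can write
\[
\Lap G_j(z)=\pi_j^0+\pi_j^1e^{-Lz}+\int_0^Le^{-za}g_j(a)\,da,
\]
with $\pi^0_j,\pi^1_j>0$ and $g_j$ integrable. The same holds with tildes. Let $z\to\pm\infty$ along the real axis in $\Lap G_j/\Lap G_1=\Lap\widetilde G_j/\Lap\widetilde G_1$. This gives $\pi^i_j/\pi^i_1=\widetilde\pi^i_j/\widetilde\pi^i_1$ for $i=0,1$. The ratios $\widetilde\pi^0_j/\widetilde\pi^1_j$ are therefore not all equal.

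Every zero of $u$ is a common zero of the $\Lap\widetilde G_j$. These zeros lie in a vertical strip, because one of the two atoms dominates when $|\operatorname{Re}z|$ is large. If there were infinitely many, a sequence $z_n$ of them would have $|\operatorname{Im}z_n|\to\infty$. By the Riemann--Lebesgue lemma, the integral terms vanish along this sequence. Then $e^{-\widetilde Lz_n}\to-\widetilde\pi^0_j/\widetilde\pi^1_j$ for every $j$, a contradiction. So $u$ has finitely many zeros.

As an entire quotient of functions of exponential type, $u=\Lap\widetilde G_1/\Lap G_1$ has order at most one. By Hadamard's theorem, it is a polynomial times $e^{vz}$ for some constant $v$. As $z\to+\infty$, it tends to the finite nonzero limit $\widetilde\pi^0_1/\pi^0_1$. This forces $u$ to be constant, and $u(0)=1$. Thus $F=\widetilde F$.

In the remaining case, both structures satisfy Assumption~\ref{as:noise}(ii). By Theorem~\ref{thm:one} and Proposition~\ref{prop:complete}(i), they have the same law of $(X,Y(0))$ in group 1. The variable $V:=Y(0)-\zeta$ is bounded. For real $t$ near zero,
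\[
\frac{\E[e^{itY(0)}\mathbf 1\{X\le x\}]}{\E[e^{itY(0)}]}=\frac{\E[e^{itV}F(x-A)]}{\E[e^{itV}]} .
\]
The right side is a ratio of entire functions of $t$. Hence $\E[e^{-sV}F(x-A)]/\E[e^{-sV}]$ is the same in both structures for all real $s$.

Put $v_0:=m_0(0)+w_0(\theta_1(0))+\gamma_{0,1}$. On the event $\{A=0\}$, which has positive probability, $V\le v_0$. On $\{A>h\}$ with $0<h<L$, we have $V\ge v_0+m_0(h)-m_0(0)>v_0$. So the law of $A$ weighted by $e^{-sV}$ converges weakly to $\delta_0$ as $s\to\infty$, and the ratio tends to $F(x)$. Again $F=\widetilde F$.

\emph{Step 2: the latent objects agree at the observed cutoffs.} Lemma~\ref{lem:cancel} gives $G_j=\widetilde G_j$. Hence $L=\widetilde L$ and $\K=\widetilde\K$. In group $j$, let $H_{d,j}(da):=\E[Y(d);A\in da]$. By Assumption~\ref{as:out}, $\E[Y(d);X\in dx]=(H_{d,j}*F)(dx)$. This measure is observed below $c_j$ if $d=0$ and above $c_j$ if $d=1$. Proposition~\ref{prop:complete}(i) gives $H_{0,j}=\widetilde H_{0,j}$. Applied to $-\eta$, with $L-A$ in place of $A$, it gives $H_{1,j}=\widetilde H_{1,j}$.

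\emph{Step 3: choices agree at every cutoff.} By \eqref{eq:G} and continuity, $\Gamma\circ\theta_j=\widetilde\Gamma\circ\widetilde\theta_j$ on $[0,L]$. Thus $R:=\widetilde\Gamma^{-1}\circ\Gamma$ is an increasing homeomorphism from $\Theta$ onto $\widetilde\Theta$ that carries $\Gamma|_\Theta$ to $\widetilde\Gamma|_{\widetilde\Theta}$. By Lemma~\ref{lem:geo}(a),
\begin{equation}\label{eq:R}
\widetilde\theta_j=R\circ\theta_j,\qquad j=1,\dots,J .
\end{equation}
Eliminating $f(c-a)$ from \eqref{eq:index} in the two structures gives
\begin{equation}\label{eq:line}
\widetilde\theta_c(a)-\widetilde\theta_1(a)=\frac{b'(a)}{\widetilde b'(a)}\{\theta_c(a)-\theta_1(a)\},\qquad c\in\K .
\end{equation}
By \eqref{eq:R} and \eqref{eq:line}, the points $(\theta_j(a),R(\theta_j(a)))$, $j=1,2,3$, are collinear for every $a$. Lemma~\ref{lem:chord} shows that $R$ is affine.

Taking $c=c_2$ in \eqref{eq:line}, we see that $b'/\widetilde b'$ equals the slope of $R$ for $a\ne a_{c_1c_2}$. By continuity it does so everywhere. Then \eqref{eq:line} gives $\widetilde\theta_c=R\circ\theta_c$ for all $c\in\K$. Consequently $\widetilde a_c(R(t))=a_c(t)$ for $t\in\Theta$. Also $\widetilde G_c=G_c$, so $\widetilde P_c=P_c$.

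\emph{Step 4: outcomes agree at every cutoff.} Fix $d$. Put $\Delta m:=m_d-\widetilde m_d$ on $[0,L]$, $\Delta w:=w_d-\widetilde w_d\circ R$ on $\Theta$, and $\Delta\gamma_j:=\gamma_{d,j}-\widetilde\gamma_{d,j}$. On $(0,L)$, the measure $H_{d,j}$ has the continuous density $m_d+w_d\circ\theta_j+\gamma_{d,j}$ with respect to $G_j$, which has full support. Step 2 and \eqref{eq:R} therefore give
\[
\Delta m(a)+\Delta w(\theta_j(a))+\Delta\gamma_j=0,\qquad a\in[0,L].
\]
Evaluating at $a_{c_1c_2}$ shows that $\Delta\gamma_1=\Delta\gamma_2$. Hence $\Delta w=\Delta w\circ T_2$. Iterating and using Lemma~\ref{lem:geo}(c), we find that $\Delta w$ is constant. It follows that
\begin{equation}\label{eq:zero}
\Delta m(a)+\Delta w(t)+\Delta\gamma_1=0\qquad\text{for all }a\in[0,L],\ t\in\Theta .
\end{equation}

Up to a null set, the agents with $\theta\notin\Theta$ are those at a corner under $c_1$. By Lemma~\ref{lem:geo}(a), they stay at the same corner under any $c\in\K$. When group 1 faces $c$, the measure $\E[Y(d);A\in da]$ therefore equals
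\[
H_{d,1}(\{0\})\,\delta_0+H_{d,1}(\{L\})\,\delta_L+\int_\Theta\{m_d(a_c(t))+w_d(t)+\gamma_{d,1}\}\,\delta_{a_c(t)}\,\Gamma(dt).
\]
By Steps 2 and 3 and \eqref{eq:zero}, it is the same in both structures. Its convolution with $F$ is $\mu_d(x;c)P_c(dx)$. This identifies $\mu_d(\cdot\,;c)$ and $W(c)$.

\emph{Part (ii).} Choose a smooth, compactly supported $\psi$ that is not affine on $\Theta$. For small $s>0$, the map $R(t):=t+s\psi(t)$ is an increasing diffeomorphism of $\R$. Define
\[
\chi(a):=\int_0^1R'\big(\theta_1(a)+v\{\theta_2(a)-\theta_1(a)\}\big)\,dv .
\]
This function is positive and $C^1$. Keep $f$, $L$, $m_d$ and $\gamma_{d,j}$. Let ability be $R(\theta)$, put $\widetilde w_d:=w_d\circ R^{-1}$, and set
\[
\widetilde b'(a):=b'(a)/\chi(a),\qquad \widetilde k'(a):=f(c_1-a)+\widetilde b'(a)R(\theta_1(a)).
\]
Then $\widetilde\theta_c=R\circ\theta_1+\chi\cdot(\theta_c-\theta_1)$. As $s\to0$, this converges to $\theta_c$ in $C^1$, uniformly over the compact set $\K$. So Assumption~\ref{as:effort} holds for small $s$.

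By the definition of $\chi$, we have $\widetilde\theta_j=R\circ\theta_j$ for $j=1,2$. Each agent thus makes the same choice as before under $c_1$ and $c_2$, and we give her the same outcomes. The new structure is observationally equivalent to the original and inherits Assumptions~\ref{as:out} and~\ref{as:noise}.

Suppose that $\widetilde P_c=P_c$ for some $c\in\K\setminus\{c_1,c_2\}$. Lemma~\ref{lem:cancel} gives $\widetilde G_c=G_c$, so $\widetilde\theta_c=R\circ\theta_c$ by \eqref{eq:G} and Lemma~\ref{lem:geo}(a). By \eqref{eq:line}, Lemma~\ref{lem:chord} then applies to $c_1$ and the pair $\{c_2,c\}$. It makes $R$ affine on $\Theta$, a contradiction. Hence $\widetilde P_c\ne P_c$ and $\widetilde G_c\ne G_c$.

Every $C^1$ function on $[0,L]$ is a difference of two continuous, strictly increasing functions. So some such function $m$ has $\int m\,dG_c\ne\int m\,d\widetilde G_c$. With $Y(0)=Y(1)=m(A)$, these integrals are the two values of $W(c)$.

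\emph{Part (iii).} The third cutoff was needed only to show that $R$ is affine. If $b'/\widetilde b'$ is a constant $v$, then \eqref{eq:R} and \eqref{eq:line} show that $R(t)-vt$ is invariant under $T_2$. By Lemma~\ref{lem:geo}(c), it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
\emph{Part (i).} Let $Z_0$ be the Kolmogorov distance between an empirical distribution function and its population counterpart. Massart (1990) gives $\Prob[Z_0>t]\le2e^{-2nt^2}$, so $\E e^{nZ_0^2}\le3$.

We have $Y=\int_0^1\mathbf 1\{Y>v\}\,dv$. Below $\ell$, the measure $\widehat Q$ is thus an average over $v$ of the empirical laws of the variables equal to $X$ if $Y>v$ and to $\ell$ otherwise. By Jensen's inequality,
\[
Z:=\|\widehat P-P\|_\ell+\|\widehat Q-Q\|_\ell
\]
satisfies $\E e^{nZ^2/4}\le3$. Markov's inequality gives $\Prob[Z>\kappa_n]\le3\alpha/5$.

Convolution with a subprobability measure on $[0,\infty)$ does not increase $\|\cdot\|_\ell$. By \eqref{eq:exchange}, the true pair $(G,H)$ therefore satisfies the first constraint in \eqref{eq:lp} whenever $Z\le\kappa_n$. The variable $Y-\tau_{\mathtt{ATT}}D$ has mean $H(\R)$ and range of length at most two. By Hoeffding's inequality, the second constraint fails at the truth with probability at most $2e^{-n\kappa_n^2/2}\le2\alpha/5$.

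\emph{Part (ii).} Let $(t,\widetilde G,\widetilde H)$ be feasible, and put $\sigma:=\widetilde G*H-\widetilde H*G$. Both terms lie between $0$ and $\widetilde G*G$. So $\sigma$ is carried by $[0,2L]$ and $\|\sigma\|\le1$. Also $\sigma*F=\widetilde G*Q-\widetilde H*P$, which gives $\|\sigma*F\|_\ell\le\kappa_n+Z$. With probability tending to one, this is at most $\varepsilon_n:=n^{-1/2}\log n$. For any fixed $\rho'\in(0,1/2)$ and large $n$, Lemma~\ref{lem:stab} then gives
\[
|H(\R)-\widetilde H(\R)|=|\sigma(\R)|\le\varepsilon_n^{1-2\rho'}
\]
for all feasible triples at once. Therefore
\[
|t-\tau_{\mathtt{ATT}}|\,\bar D\le\kappa_n+|\bar Y-\tau_{\mathtt{ATT}}\bar D-H(\R)|+\varepsilon_n^{1-2\rho'} .
\]
The middle term is $O_p(n^{-1/2})$, and $\bar D\to\Prob[D=1]>0$. Choosing $\rho'<\rho$ completes the proof.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
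Let $\sigma*F$ vanish on $(-\infty,t)$.

In case (i), $|\Lap\sigma(s)|\,\Lap F(s)\le\|\sigma\|e^{-st}$ for $s>0$. For every $K>0$ we have $\Lap F(s)\ge F(-K)e^{Ks}$, with $F(-K)>0$. So for every $K>0$, the function $e^{Kz}\Lap\sigma(z)$ is bounded on the positive real axis. It has exponential type in the right half-plane and is bounded by $\|\sigma\|$ on the imaginary axis. The Phragm\'en--Lindel\"of theorem, applied in each of the two quadrants, shows that it is bounded. The maximum principle for the half-plane then bounds it by $\|\sigma\|$. Letting $K\to\infty$ gives $\Lap\sigma=0$.

In case (ii), $\sigma*F$ has a real-analytic density that vanishes on a half-line. Hence $\sigma*F=0$, and Lemma~\ref{lem:cancel} applies.

For the last claim, note that $\sigma*P=(\sigma*F)*G=(\sigma*G)*F$. If $\sigma*F$ vanishes on a left half-line, so does $\sigma*P$. Thus left-completeness of $P$ implies that of $F$. Conversely, suppose that $F$ is left-complete and that $\sigma*P$ vanishes on a left half-line. Then $\sigma*G=0$, and $\sigma=0$ by Lemma~\ref{lem:cancel}.
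\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Move a constant from $A$ to $\eta$ so that the support of $A$ starts at zero. The support of $F$ then starts at $\underline x$. In \eqref{eq:key}, $\sigma$ is carried by $[0,2L]$. Titchmarsh's convolution theorem states that the lower endpoints of supports add when two nonzero measures with supports bounded below are convolved. If $\sigma\ne0$, the support of $\sigma*F$ thus starts at or below $2L+\underline x<\ell$. This is impossible, so $\sigma=0$. The argument ends as in Theorem~\ref{thm:one}(i).

For the counterexample, take $L=1$, $\ell=2$ and $Y(1)=0$. In the first structure, $A$ and $\eta$ are Bernoulli with means $1/3$ and $2/3$, and $Y(0)=A$. In the second, the two means are exchanged, and $Y(0)$ is $A$ times an independent Bernoulli variable with mean $1/4$. Both structures give the same law of $X$, with $\underline x=0$. In both, $\Prob[X=0,Y=1]=0$ and $\Prob[X=1,Y=1]=1/9$. But $\tau(2)$ equals $-1$ in the first and $-1/4$ in the second.
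\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cb}]
The case $G_1=G_2$ is immediate. For the other case, normalize $\eta$ to be standard normal and put $m:=m_0-m_0(0)$. Define $\bar G_j(da):=e^{-a^2/2}G_j(da)/G_j(\{0\})$. Then
\[
B(x)=\gamma_{0,2}-\gamma_{0,1}+r_2(x)-r_1(x),\qquad
r_j(x):=\frac{\int m(a)e^{xa}\,\bar G_j(da)}{\int e^{xa}\,\bar G_j(da)} .
\]
Suppose that $B$ takes some value infinitely often on a bounded interval. It is real analytic, so it is constant. Both $r_j$ tend to zero as $x\to-\infty$, so $r_1=r_2$. Cross-multiplying and inverting the transforms gives
\[
(m\bar G_1)*\bar G_2=(m\bar G_2)*\bar G_1 .
\]
Write $\bar G_2=\delta_0+g$ and $N:=\bar G_1-\bar G_2$. Both $g$ and $N$ are carried by $(0,L]$, and the last display becomes
\[
mN=(mg)*N-(mN)*g .
\]
Whenever $a,a'\ge0$ and $a+a'\le L$, we have $|m(a')-m(a)|\le m(a+a')$. Hence $m|N|\le m\cdot(|N|*g)$ as measures on $(0,L]$. Since $m>0$ there, $|N|\le|N|*g$. For large $s$ we have $\Lap g(s)<1$, and $\Lap|N|(s)\le\Lap|N|(s)\,\Lap g(s)$ then forces $N=0$. The probability laws $G_1$ and $G_2$ are thus proportional, and hence equal.
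\end{proof}

\end{document}
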